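\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\wh}{\widehat}

\title{Fully Coupled Nonlinear FBS$\Delta$Es under Domination-Monotonicity Conditions: Solvability by a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Niu, Meng, Li and Tang proved by continuation that a finite-horizon, fully coupled forward-backward stochastic difference equation (FBS$\Delta$E) with Lipschitz coefficients, square-integrable data and domination-monotonicity conditions has a unique solution, which obeys two estimates. This paper gives a short, self-contained proof of that theorem under the same hypotheses. After multiplication by an explicit matrix, the residual of the equation is strongly monotone. Existence and uniqueness then follow from one contraction, and both estimates from the Cauchy--Schwarz inequality. The proof also supplies an explicit constant and a globally convergent iteration.
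\end{abstract}

\noindent\textbf{Key words:} Forward-backward stochastic difference equations; domination-monotonicity conditions; strongly monotone operator; LQ problem.

\section{Introduction}\label{sec:1}

The theory of nonlinear backward stochastic differential equations goes back to \citet{PP}. In stochastic control, such an equation is usually tied to a forward equation, and each of the two involves the unknown of the other. The result is a fully coupled forward-backward stochastic differential equation (FBSDE) or, in discrete time, a fully coupled forward-backward stochastic difference equation (FBS$\Delta$E).

A scalar example shows the typical structure. Let $\{w_k\}$ be a normalized martingale difference sequence, and minimize $\frac12\E[x_N^2+\sum_{k<N}u_k^2]$ subject to $x_{k+1}=x_k+u_k+u_kw_k$, with $x_0$ given. The optimality conditions are
\[
u_k=-(y'_{k+1}+z'_{k+1}),\qquad y_k=y'_{k+1},\qquad y_N=x_N,
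\]
where, here and below,
\begin{equation}\label{eq:prime}
y'_{k+1}:=\E[y_{k+1}\mid\cF_{k-1}],\qquad z'_{k+1}:=\E[y_{k+1}w_k\mid\cF_{k-1}].
\end{equation}
The running cost controls only the combination $y'+z'$. On the other hand, the forward equation sees the backward one only through this combination. The domination-monotonicity conditions describe this balance for the general system
\begin{equation}\label{eq:main}
\left\{\begin{aligned}
x_{k+1}&=b(k,\theta_k)+\sigma(k,\theta_k)w_k,\\
y_k&=-f(k+1,\theta_k),\qquad k\in\T:=\{0,\dots,N-1\},\\
x_0&=\Lambda(y_0),\qquad y_N=\Phi(x_N),
\end{aligned}\right.
\end{equation}
in which $\theta_k:=(x_k,y'_{k+1},z'_{k+1})$. We put $\Gamma(k,\theta):=(f(k+1,\theta),b(k,\theta),\sigma(k,\theta))$ and call $(\Lambda,\Phi,\Gamma)$ the coefficients of \eqref{eq:main}.

In continuous time, contraction arguments solve coupled systems on short intervals \citep{An} or under weak coupling \citep{PT}. On arbitrary intervals one has the four-step scheme of \citet{MPY} for nondegenerate Markovian systems, and the method of continuation of \citet{HP}, \citet{Yo} and \citet{PW} for monotone systems. The domination-monotonicity framework is due to \citet{Yu}.

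In discrete time, continuation was carried out under monotonicity conditions by \citet{JL} and \citet{RSZ}. The result that concerns us is Theorem~3 of \citet{NMLT}: under Lipschitz and domination-monotonicity conditions, \eqref{eq:main} is uniquely solvable, and the solution satisfies a bound and a stability estimate. Their proof first establishes estimates for forward and for backward equations. It then constructs a homotopy to a decoupled system, proves an a priori estimate uniformly along it, and advances by repeated contractions. The infinite-horizon version of \citet{MLM} and the mean-field version of \citet{ZMT} are also proved by continuation.

This paper proves the theorem of \citet{NMLT} directly. Write \eqref{eq:main} as $U=T(U)$, where $U=(x,y)$ and $T$ merely evaluates the right-hand sides. Monotonicity says that a certain skew pairing $\cD$ of the increments of $U$ and $T(U)$ is nonnegative. Domination says that, when the unknowns are listed in a suitable order, $T$ is strictly triangular up to an error controlled by $\cD$. Geometric weights make a strictly triangular map small. Hence, with $W$ a diagonal matrix of such weights and $J(x,y)=(-y,x)$, the map
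\[
U\longmapsto (W+J)\bigl(U-T(U)\bigr)
\]
is strongly monotone, and the whole theorem follows. The relation to earlier work is as follows.

\begin{itemize}
\item[(i)] The theorem and its hypotheses belong to \citet{NMLT}. The computation of $\cD$ is their discrete form of the duality identity of \citet{HP}, applied here to arbitrary processes instead of solutions. The other stages of their proof are not needed: we solve no auxiliary equation, and use no homotopy and no induction over time.

\item[(ii)] The contraction in Lemma~\ref{lem:Z} is that of \citet{Za}. Composing an operator with an isomorphism to make it coercive is known in linear PDE theory as T-coercivity \citep{BCZ}. Adding weighted squares to the duality pairing is related to the bridges of \citet{Yo}, which serve there to drive a continuation argument. The contribution here is the multiplier $W+J$ for \eqref{eq:main}, and the observation that it makes continuation unnecessary.

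\item[(iii)] Monotone operators have been attached to forward-backward systems before. \citet{Me} uses them to design extragradient schemes for mean-field FBSDEs with constant diffusion. \citet{Ke} uses one for systems under general filtrations, and obtains existence by continuation. Their operators are built from solutions of decoupled equations. Ours acts on the pair $(x,y)$ and is given by a formula.

\item[(iv)] Exponential weights are standard in contraction proofs; see \citet{PT} and, for infinite-horizon FBS$\Delta$Es, \citet{CZ}. Those results require weak coupling or a condition on the discount rate. Here the part of the coupling that the weights cannot handle is cancelled by $\cD$, so no smallness condition arises.
\end{itemize}

Section~\ref{sec:2} fixes the notation and records two elementary lemmas. Section~\ref{sec:3} states and proves the theorem. Section~\ref{sec:4} checks its hypotheses for two linear-quadratic (LQ) Hamiltonian systems with bounded matrices, and Section~\ref{sec:5} concludes.

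\section{Notations and Preliminaries}\label{sec:2}

Fix an integer $N\ge1$ and a probability space $(\Omega,\cF,\mathbb P)$ with a filtration $\cF_{-1}\subset\cF_0\subset\dots\subset\cF_{N-1}$, where $\cF_{-1}$ is trivial. For $k\in\T$, let $w_k$ be a real $\cF_k$-measurable random variable with
\[
\E[w_k\mid\cF_{k-1}]=0,\qquad \E[w_k^2\mid\cF_{k-1}]=1.
\]
The filtration may be the one generated by $\{w_k\}$, as in \citet{NMLT}, but need not be. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm. For random vectors, $(\xi,\eta):=\E\langle\xi,\eta\rangle$ and $\|\xi\|^2:=\E|\xi|^2$. We use the following spaces.

\begin{itemize}
\item $H_k$, for $0\le k\le N$: the square-integrable, $\cF_{k-1}$-measurable random vectors in $\R^n$. In particular, $H_0=\R^n$.
\item $\cH$: the pairs $U=(x,y)$ of processes with $x_k,y_k\in H_k$ for $0\le k\le N$. This is a Hilbert space with norm $\|U\|^2:=\sum_{k=0}^N(\|x_k\|^2+\|y_k\|^2)$, and its inner product is also written $(\cdot,\cdot)$. It is the solution space $N^2(\overline{\T};\R^{2n})$ of \citet{NMLT}.
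\end{itemize}

The first lemma contains all the probability that the proof requires.

\begin{lem}\label{lem:P}
Let $k\in\T$, $p,q\in H_k$ and $y_{k+1}\in H_{k+1}$. Then $p+qw_k\in H_{k+1}$, the vectors $y'_{k+1},z'_{k+1}$ of \eqref{eq:prime} belong to $H_k$, and
\begin{align}
\|p+qw_k\|^2&=\|p\|^2+\|q\|^2,\label{eq:iso}\\
(p+qw_k,\,y_{k+1})&=(p,y'_{k+1})+(q,z'_{k+1}),\label{eq:adj}\\
\|y'_{k+1}\|^2+\|z'_{k+1}\|^2&\le\|y_{k+1}\|^2.\label{eq:bessel}
\end{align}
\end{lem}

\begin{proof}
By the conditional Cauchy--Schwarz inequality, $|y'_{k+1}|^2$ and $|z'_{k+1}|^2$ are at most $\E[|y_{k+1}|^2\mid\cF_{k-1}]$, so both vectors lie in $H_k$. Conditioning on $\cF_{k-1}$ gives $\|qw_k\|=\|q\|$, and then \eqref{eq:iso} and \eqref{eq:adj}. With $p=y'_{k+1}$ and $q=z'_{k+1}$, these two identities give
\[
0\le\|y_{k+1}-p-qw_k\|^2=\|y_{k+1}\|^2-\|p\|^2-\|q\|^2,
\]
which is \eqref{eq:bessel}.
\end{proof}

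\begin{lem}[\citealp{Za}]\label{lem:Z}
Let $0<\kappa\le\ell$, and let $F:\cH\to\cH$ satisfy, for all $U,\bar U\in\cH$,
\[
\|F(U)-F(\bar U)\|\le\ell\|U-\bar U\|,\qquad
\bigl(F(U)-F(\bar U),U-\bar U\bigr)\ge\kappa\|U-\bar U\|^2.
\]
Then $U\mapsto U-\kappa\ell^{-2}F(U)$ is a contraction with ratio $(1-\kappa^2/\ell^2)^{1/2}$, and $F$ has exactly one zero.
\end{lem}

\begin{proof}
Put $\tau=\kappa\ell^{-2}$. Expanding the square gives
\[
\|U-\bar U-\tau(F(U)-F(\bar U))\|^2\le(1-2\tau\kappa+\tau^2\ell^2)\|U-\bar U\|^2=(1-\kappa^2/\ell^2)\|U-\bar U\|^2.
\]
Now apply Banach's fixed point theorem.
\end{proof}

\section{FBS$\Delta$Es with Domination-Monotonicity Conditions}\label{sec:3}

The two assumptions below are those of \citet{NMLT}. Each inequality in them is required almost surely, for all $k\in\T$ and all $\theta=(x,y,z)$, $\bar\theta=(\bar x,\bar y,\bar z)$ in $\R^{3n}$. A hat denotes a difference: $\wh x=x-\bar x$, and so on.

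\begin{ass}\label{ass:1}
(i) $\Lambda:\R^n\to\R^n$ is deterministic. For fixed $x$ and $\theta$, we have $\Phi(x)\in H_N$ and $b(k,\theta),\sigma(k,\theta),f(k+1,\theta)\in H_k$.

(ii) There is a constant $L>0$ such that $\Lambda$, $\Phi$, $b(k,\cdot)$, $\sigma(k,\cdot)$ and $f(k+1,\cdot)$ are $L$-Lipschitz.
\end{ass}

\begin{ass}\label{ass:2}
There are constants $\mu,v\ge0$, a matrix $M\in\R^{\bar m\times n}$, a bounded $\cF_{N-1}$-measurable $\tilde m\times n$ matrix $G$, and bounded $\cF_{k-1}$-measurable $m\times n$ matrices $A_k,B_k,C_k$ with the following properties.

(i) Either $\mu>0$ and $v=0$ (Case 1), or $\mu=0$ and $v>0$ (Case 2).

(ii) (Domination.) In Case 1, for $h=b,\sigma$,
\[
|\Lambda(y)-\Lambda(\bar y)|\le\tfrac1\mu|M\wh y|,\qquad
|h(k,x,y,z)-h(k,x,\bar y,\bar z)|\le\tfrac1\mu|B_k\wh y+C_k\wh z|.
\]
In Case 2,
\[
|\Phi(x)-\Phi(\bar x)|\le\tfrac1v|G\wh x|,\qquad
|f(k+1,x,y,z)-f(k+1,\bar x,y,z)|\le\tfrac1v|A_k\wh x|.
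\]

(iii) (Monotonicity.)
\begin{gather*}
\langle\Lambda(y)-\Lambda(\bar y),\wh y\rangle\le-\mu|M\wh y|^2,\qquad
\langle\Phi(x)-\Phi(\bar x),\wh x\rangle\ge v|G\wh x|^2,\\
\langle\Gamma(k,\theta)-\Gamma(k,\bar\theta),\wh\theta\rangle\le-v|A_k\wh x|^2-\mu|B_k\wh y+C_k\wh z|^2.
\end{gather*}
\end{ass}

Throughout this section,
\[
c:=4\max\{L^2,(\mu+v)^{-3}\},\qquad K:=25(1+2c)^{4N+4}.
\]
In the estimates below, recall that $|\Gamma|^2=|f|^2+|b|^2+|\sigma|^2$.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, FBS$\Delta$E \eqref{eq:main} has exactly one solution $(x,y)\in\cH$, and
\begin{equation}\label{eq:est1}
\E\sum_{k=0}^N\bigl(|x_k|^2+|y_k|^2\bigr)\le K\,\E[\mathrm I],\qquad
\mathrm I:=|\Lambda(0)|^2+|\Phi(0)|^2+\sum_{k=0}^{N-1}|\Gamma(k,0)|^2.
\end{equation}
If $(\bar x,\bar y)\in\cH$ solves \eqref{eq:main} with other coefficients $(\bar\Lambda,\bar\Phi,\bar\Gamma)$ satisfying Assumption~\ref{ass:1}, then
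\begin{equation}\label{eq:est2}
\E\sum_{k=0}^N\bigl(|x_k-\bar x_k|^2+|y_k-\bar y_k|^2\bigr)\le K\,\E[\wh{\mathrm I}],
\end{equation}
where $\bar\theta_k=(\bar x_k,\bar y'_{k+1},\bar z'_{k+1})$ and
\[
\wh{\mathrm I}:=|\Lambda(\bar y_0)-\bar\Lambda(\bar y_0)|^2+|\Phi(\bar x_N)-\bar\Phi(\bar x_N)|^2+\sum_{k=0}^{N-1}|\Gamma(k,\bar\theta_k)-\bar\Gamma(k,\bar\theta_k)|^2.
\]
\end{thm}

This is Theorem~3 of \citet{NMLT} with two small additions. The constant $K$ is explicit and does not involve the bounds of $M,G,A,B,C$, and the second set of coefficients is not required to satisfy Assumption~\ref{ass:2}.

For $U=(x,y)\in\cH$, define $T(U)=(X,Y)$ by
\[
X_0=\Lambda(y_0),\quad X_{k+1}=b(k,\theta_k)+\sigma(k,\theta_k)w_k,\quad Y_k=-f(k+1,\theta_k),\quad Y_N=\Phi(x_N),
\]
where $k\in\T$. By Assumption~\ref{ass:1} and Lemma~\ref{lem:P}, $T$ maps $\cH$ into $\cH$. The solutions of \eqref{eq:main} are exactly its fixed points.

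Let $U,\bar U$ be \emph{arbitrary} elements of $\cH$. Write
\[
\wh U=U-\bar U=(\wh x,\wh y),\qquad \wh T=T(U)-T(\bar U)=(\wh X,\wh Y).
\]
By \eqref{eq:bessel}, $\|\wh\theta_k\|^2\le\|\wh x_k\|^2+\|\wh y_{k+1}\|^2$. The Lipschitz condition and \eqref{eq:iso} therefore give, for $k\in\T$,
\begin{align}
\|\wh X_0\|^2&\le L^2\|\wh y_0\|^2,&\|\wh X_{k+1}\|^2&\le2L^2\bigl(\|\wh x_k\|^2+\|\wh y_{k+1}\|^2\bigr),\label{eq:LX}\\
\|\wh Y_N\|^2&\le L^2\|\wh x_N\|^2,&\|\wh Y_k\|^2&\le L^2\bigl(\|\wh x_k\|^2+\|\wh y_{k+1}\|^2\bigr).\label{eq:LY}
\end{align}
Summing, $\|\wh T\|^2\le3L^2\|\wh U\|^2$. In particular, $T$ is $2L$-Lipschitz.

We number the $2N+2$ components of every element of $\cH$ as follows:
\[
(U^1,\dots,U^{2N+2}):=
\begin{cases}
(x_0,\dots,x_N,\;y_N,\dots,y_0)&\text{in Case 1},\\
(y_N,\dots,y_0,\;x_0,\dots,x_N)&\text{in Case 2}.
\end{cases}
\]
The next lemma says that, in this order, $T$ is strictly triangular up to a duality term. It is the only place where domination and monotonicity are used.

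\begin{lem}\label{lem:tri}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the number $\cD:=\sum_{k=0}^N\bigl[(\wh Y_k,\wh x_k)-(\wh X_k,\wh y_k)\bigr]$ is nonnegative, and
\begin{equation}\label{eq:tri}
\|\wh T^i\|^2\le c\Bigl(\cD+\sum_{j<i}\|\wh U^j\|^2\Bigr),\qquad 1\le i\le2N+2.
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{eq:adj} to each term $(\wh X_{k+1},\wh y_{k+1})$, and then use monotonicity:
\begin{equation}\label{eq:D}
\begin{aligned}
\cD&=\bigl(\Phi(x_N)-\Phi(\bar x_N),\wh x_N\bigr)-\bigl(\Lambda(y_0)-\Lambda(\bar y_0),\wh y_0\bigr)
-\sum_{k\in\T}\bigl(\Gamma(k,\theta_k)-\Gamma(k,\bar\theta_k),\wh\theta_k\bigr)\\
&\ge v\|G\wh x_N\|^2+\mu\|M\wh y_0\|^2+\sum_{k\in\T}\Bigl(v\|A_k\wh x_k\|^2+\mu\|B_k\wh y'_{k+1}+C_k\wh z'_{k+1}\|^2\Bigr)\ge0.
\end{aligned}
\end{equation}

\textbf{Case 1.} For $h=b,\sigma$, the Lipschitz condition in $x$ and domination in $(y,z)$ give
\[
|h(k,\theta_k)-h(k,\bar\theta_k)|\le L|\wh x_k|+\mu^{-1}|B_k\wh y'_{k+1}+C_k\wh z'_{k+1}|.
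\]
Also $|\wh X_0|\le\mu^{-1}|M\wh y_0|$. Hence, by \eqref{eq:iso} and \eqref{eq:D},
\[
\|\wh X_0\|^2\le\mu^{-3}\cD,\qquad \|\wh X_{k+1}\|^2\le4L^2\|\wh x_k\|^2+4\mu^{-3}\cD.
\]
This is \eqref{eq:tri} for the components of $\wh X$. For those of $\wh Y$, use \eqref{eq:LY}: all of $x$ precedes all of $y$, and $y_{k+1}$ precedes $y_k$.

\textbf{Case 2.} In the same way, $|\wh Y_N|\le v^{-1}|G\wh x_N|$ and
\[
|\wh Y_k|\le L\bigl(|\wh y'_{k+1}|^2+|\wh z'_{k+1}|^2\bigr)^{1/2}+v^{-1}|A_k\wh x_k|.
\]
Hence, by \eqref{eq:bessel} and \eqref{eq:D},
\[
\|\wh Y_N\|^2\le v^{-3}\cD,\qquad \|\wh Y_k\|^2\le2L^2\|\wh y_{k+1}\|^2+2v^{-3}\cD.
\]
This is \eqref{eq:tri} for the components of $\wh Y$. For those of $\wh X$, use \eqref{eq:LX}: all of $y$ precedes all of $x$, and $x_k$ precedes $x_{k+1}$.
\end{proof}

Set $\rho:=1/(1+2c)$ and $\kappa:=\rho^{2N+2}$. Define linear operators $W,J$ and a map $F$ on $\cH$ by
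\begin{equation}\label{eq:F}
(WU)^i:=4\rho^iU^i,\qquad J(x,y):=(-y,x),\qquad F(U):=(W+J)\bigl(U-T(U)\bigr).
\end{equation}
The operator $J$ is well defined because $x_k$ and $y_k$ lie in the same space $H_k$. It is an isometry, and $(JU,U)=0$ for all $U$.

\begin{lem}\label{lem:mon}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, $\bigl(F(U)-F(\bar U),\wh U\bigr)\ge\kappa\|\wh U\|^2$ for all $U,\bar U\in\cH$.
\end{lem}

\begin{proof}
Let $s:=\sum_i\rho^i\|\wh U^i\|^2$. The choice of $\rho$ gives $c\sum_{i>j}\rho^i\le\rho^j/2$ for every $j\ge0$. Multiplying \eqref{eq:tri} by $\rho^i$ and summing over $i$, we get
\[
\sum_i\rho^i\|\wh T^i\|^2\le\tfrac12(\cD+s).
\]
Since $2(\xi-\eta,\xi)\ge\|\xi\|^2-\|\eta\|^2$ for any $\xi$ and $\eta$, it follows that
\[
\bigl(W(\wh U-\wh T),\wh U\bigr)\ge2\sum_i\rho^i\bigl(\|\wh U^i\|^2-\|\wh T^i\|^2\bigr)\ge s-\cD.
\]
By the definitions of $J$ and $\cD$,
\[
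\bigl(J(\wh U-\wh T),\wh U\bigr)=-(J\wh T,\wh U)=\cD.
\]
Adding the last two displays gives $\bigl(F(U)-F(\bar U),\wh U\bigr)\ge s\ge\kappa\|\wh U\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\|W+J\|\le5$, so $F$ is Lipschitz with constant $\ell:=5(1+2L)\ge\kappa$. By Lemmas~\ref{lem:Z} and~\ref{lem:mon}, $F$ has exactly one zero $U$. The operator $W+J$ is injective, because $((W+J)V,V)=(WV,V)>0$ for $V\ne0$. So the zeros of $F$ are the fixed points of $T$, and $U$ is the unique solution of \eqref{eq:main}.

For any $\bar U\in\cH$, Lemma~\ref{lem:mon} and the Cauchy--Schwarz inequality give $\kappa\|U-\bar U\|\le\|F(\bar U)\|\le5\|\bar U-T(\bar U)\|$. As $K=25\kappa^{-2}$, this reads
\begin{equation}\label{eq:err}
\|U-\bar U\|^2\le K\|\bar U-T(\bar U)\|^2.
\end{equation}
For $\bar U=0$, \eqref{eq:iso} gives $\|T(0)\|^2=\E[\mathrm I]$, and we obtain \eqref{eq:est1}. Now let $\bar U=\bar T(\bar U)$, where $\bar T$ is the map built from $(\bar\Lambda,\bar\Phi,\bar\Gamma)$. Then \eqref{eq:iso} gives $\|\bar U-T(\bar U)\|^2=\|\bar T(\bar U)-T(\bar U)\|^2=\E[\wh{\mathrm I}]$, and we obtain \eqref{eq:est2}.
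\end{proof}

\begin{remark}\label{rmk:sym}
\citet{NMLT} also allow the symmetric form of Assumption~\ref{ass:2}(iii), in which each of the three left-hand sides is replaced by its negative. The proof above covers it once $\cD$ is replaced by $-\cD$ and $J$ by $-J$.
\end{remark}

\begin{remark}\label{rmk:iter}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, Lemma~\ref{lem:Z} shows that the iteration
\begin{equation}\label{eq:iter}
U_{(r+1)}=U_{(r)}-\kappa\ell^{-2}(W+J)\bigl(U_{(r)}-T(U_{(r)})\bigr)
\end{equation}
converges geometrically in $\cH$ to the solution, from any starting point. A step only evaluates the coefficients and the conditional expectations \eqref{eq:prime}, and \eqref{eq:err} bounds the error of an iterate by its residual. The guaranteed ratio $(1-\kappa^2/\ell^2)^{1/2}$ is very close to $1$ for large $N$, so no claim of numerical efficiency is made.
\end{remark}

\begin{remark}
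Exponential growth of $K$ in $N$ cannot be avoided in general. Take $n=1$, $L>1$, $\Lambda\equiv1$, $\Phi\equiv0$, $b=Lx$, $\sigma=0$ and $f=-Ly$. Both assumptions hold with $\mu=1$, $v=0$ and all matrices zero. Here $\mathrm I=1$ and $x_N=L^N$, so any constant in \eqref{eq:est1} is at least $L^{2N}$.
\end{remark}

\section{Applications in linear quadratic problems}\label{sec:4}

\citet[Section~4]{NMLT} express the optimal controls of two LQ problems through Hamiltonian systems of the form \eqref{eq:main}. Their verification of optimality does not depend on how these systems are solved, and we do not repeat it. We check that Theorem~\ref{thm:main} and the iteration \eqref{eq:iter} apply to both systems. In this section the matrices of Assumption~\ref{ass:2} carry a superscript $\circ$, and those not mentioned are zero.

\begin{ass}\label{ass:3}
The matrices $A_k,B_k,C_k,D_k,Q_k,S_k,R_k$ below are bounded, $\cF_{k-1}$-measurable and of matching sizes. The matrix $G$ is bounded and $\cF_{N-1}$-measurable, and $M$ is deterministic. The weights are symmetric, with $M>0$, $G,Q_k,S_k\ge0$, and $R_k\ge\delta I$ for a constant $\delta>0$. Finally, $\beta_k,\gamma_k\in H_k$ and $\eta\in H_N$.
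\end{ass}

In the forward problem of \citet{NMLT}, the weight $G$ is only square integrable. We take it bounded because Assumption~\ref{ass:1}(ii) requires this of $\Phi(x)=Gx$.

\subsection{Forward LQ stochastic control problem}

The initial state $x_0$ and the control $u$ are chosen to minimize
\[
\tfrac12\E\Bigl[\langle Mx_0,x_0\rangle+\langle Gx_N,x_N\rangle+\sum_{k\in\T}\bigl(\langle Q_kx_k,x_k\rangle+\langle R_ku_k,u_k\rangle\bigr)\Bigr]
\]
subject to $x_{k+1}=A_kx_k+B_ku_k+\beta_k+(C_kx_k+D_ku_k+\gamma_k)w_k$. Write $q=B_k^\top y+D_k^\top z$ for $\theta=(x,y,z)$. After the substitution $u=-R_k^{-1}q$, the Hamiltonian system is \eqref{eq:main} with
\begin{equation}\label{eq:FLQ}
\begin{gathered}
\Lambda(y)=-M^{-1}y,\qquad\Phi(x)=Gx,\qquad f=-(A_k^\top y+C_k^\top z+Q_kx),\\
b=A_kx-B_kR_k^{-1}q+\beta_k,\qquad\sigma=C_kx-D_kR_k^{-1}q+\gamma_k.
\end{gathered}
\end{equation}

\begin{cor}
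Under Assumption~\ref{ass:3}, system \eqref{eq:main} with the coefficients \eqref{eq:FLQ} has a unique solution in $\cH$. It is the limit of \eqref{eq:iter}, formed in Case~1 with a sufficiently small $\mu$.
\end{cor}

\begin{proof}
Assumption~\ref{ass:1} holds since $R_k^{-1}$ is bounded. We have $\langle G\wh x,\wh x\rangle\ge0$ and
\[
\langle\Gamma(k,\theta)-\Gamma(k,\bar\theta),\wh\theta\rangle=-\langle Q_k\wh x,\wh x\rangle-\langle R_k^{-1}\wh q,\wh q\rangle.
\]
The matrices $M^{-1}$ and $R_k^{-1}$ are bounded and uniformly positive definite, and $b,\sigma$ depend on $(y,z)$ only through $q$. So Assumption~\ref{ass:2} holds in Case~1 with $M^\circ=I$, $B_k^\circ=B_k^\top$, $C_k^\circ=D_k^\top$ and every small $\mu>0$. Apply Theorem~\ref{thm:main} and Remark~\ref{rmk:iter}.
\end{proof}

\subsection{Backward LQ stochastic control problem}

Here the control $u$ is chosen to minimize
\[
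\tfrac12\E\Bigl[\langle My_0,y_0\rangle+\sum_{k\in\T}\bigl(\langle Q_ky'_{k+1},y'_{k+1}\rangle+\langle S_kz'_{k+1},z'_{k+1}\rangle+\langle R_ku_k,u_k\rangle\bigr)\Bigr]
\]
subject to $y_k=A_ky'_{k+1}+B_kz'_{k+1}+C_ku_k+\beta_k$ and $y_N=\eta$. After the substitution $u=R_k^{-1}C_k^\top x$, the Hamiltonian system is \eqref{eq:main} with
\begin{equation}\label{eq:BLQ}
\begin{gathered}
\Lambda(y)=-My,\qquad\Phi(x)=\eta,\qquad f=-(A_ky+B_kz+C_kR_k^{-1}C_k^\top x+\beta_k),\\
b=A_k^\top x-Q_ky,\qquad\sigma=B_k^\top x-S_kz.
\end{gathered}
\end{equation}

\begin{cor}
Under Assumption~\ref{ass:3}, system \eqref{eq:main} with the coefficients \eqref{eq:BLQ} has a unique solution in $\cH$. It is the limit of \eqref{eq:iter}, formed in Case~2 with a sufficiently small $v$.
\end{cor}

\begin{proof}
Assumption~\ref{ass:1} holds as before. The map $\Phi$ does not depend on $x$, we have $\langle-M\wh y,\wh y\rangle\le0$, and
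\[
\langle\Gamma(k,\theta)-\Gamma(k,\bar\theta),\wh\theta\rangle=-\langle Q_k\wh y,\wh y\rangle-\langle S_k\wh z,\wh z\rangle-\langle R_k^{-1}C_k^\top\wh x,C_k^\top\wh x\rangle.
\]
Since $f$ depends on $x$ only through $C_k^\top x$, Assumption~\ref{ass:2} holds in Case~2 with $A_k^\circ=C_k^\top$ and every small $v>0$. Apply Theorem~\ref{thm:main} and Remark~\ref{rmk:iter}.
\end{proof}

\section{Conclusion}\label{sec:5}

For a finite-horizon FBS$\Delta$E with Lipschitz coefficients and square-integrable data, the domination-monotonicity conditions yield the triangular inequality \eqref{eq:tri}. That inequality makes the residual strongly monotone after multiplication by $W+J$. The solvability theorem of \citet{NMLT}, with both of its estimates, then follows from a single contraction. The argument uses the finiteness of the time set through the constant $\kappa=\rho^{2N+2}$. Whether a similar multiplier can replace continuation on an infinite horizon or in continuous time is not addressed here.

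\end{document}
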